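# A Short Proof for Near-Optimum Fractional Global Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Vygen's performance guarantee for fractional global routing with coupling, delay bounds, and power consumption. We compare the algorithm, read as in the original proof, with one fixed optimum solution. Two displayed inequalities then cover the approximate Steiner tree oracle, the reuse of old trees, and the price update. We obtain the published ratio whenever step size times width is at most 1. The original proof uses this condition tacitly, and an example shows that it cannot be dropped. For larger steps the theorem holds with a corrected constant.

## 1 Introduction

Global routing assigns a Steiner tree to each net of a chip, subject to edge capacities. In the model of Vygen [2004], a wire may also claim extra space to reduce its coupling capacitance, and weighted sums of capacitances are bounded to control delay and power consumption.

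The main result of that paper, its Theorem 2, is a performance guarantee for a price update algorithm for the fractional relaxation. Its proof sets up the dual LP, derives a dual bound from each phase, maintains an invariant for reused trees, and estimates the quotient of a primal and a dual bound.

Our proof needs none of these steps. We measure what a net pays against the price of its part of a *fixed* optimum solution. Unlike the price of a cheapest tree, this benchmark is linear in the prices. The rule for reusing trees is then settled by a telescoping sum, and summing over the nets requires nothing but feasibility of the optimum.

The original needs two clarifications.

- Its proof applies $\exp(\xi)\le 1+\xi+\frac34\xi^2$, stated for $0\le\xi\le1$, to numbers as large as $\epsilon\Lambda$, the step size times the width. So it assumes $\epsilon\Lambda\le1$. Under this assumption we prove the published bound and a sharper one. With no restriction on $\epsilon\Lambda$ the published bound is false, and our theorem supplies a valid constant.
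- Two lines of its pseudocode use prices that have already been raised, whereas its proof uses their earlier values. We analyze the algorithm that the proof describes. We also treat the literal reading, for which we obtain a larger constant.

Section 2 describes the problem and previous work. Section 3 contains the algorithm, the theorem, and its proof. Section 4 gives the example, and Section 5 deals with dual certificates and the literal pseudocode.

## 2 Global Routing and Load Vectors

An instance consists of the following data.

- A graph $G$ with capacities $u(e)>0$.
- Nets $i=1,\dots,k$, each with a finite nonempty family $\mathcal Y_i$ of Steiner trees.
- Wire widths $w(i,e)\ge0$, optional extra spaces $s(e,i)\ge0$, and capacitances $l(e,i)$, of which the extra space saves a part $v(e,i)$ with $0\le v(e,i)\le l(e,i)$.
- A family $\mathcal M$ of sets of nets, with bounds $U(M)>0$ and weights $c(M,i)\ge0$. We put $c(M,i):=0$ for $i\notin M$.
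- Lower bounds $\mathcal L_i\le\sum_{e\in E(Y)}(l(e,i)-v(e,i))$, valid for all $Y\in\mathcal Y_i$.

With the abbreviation $x_i(e):=\sum_{Y\in\mathcal Y_i:\,e\in E(Y)}x_{i,Y}$, the fractional relaxation (LP (3) of Vygen [2004]) is

$$
\begin{aligned}
\min\ &\lambda\\
\text{s.t. }&\frac1{u(e)}\sum_{i=1}^k\big(w(i,e)x_i(e)+s(e,i)y_{e,i}\big)\le\lambda&&\text{for }e\in E(G)\\
&\sum_{i=1}^k\frac{c(M,i)}{U(M)}\sum_{e\in E(G)}\big(l(e,i)x_i(e)-v(e,i)y_{e,i}\big)\le\lambda&&\text{for }M\in\mathcal M\\
&\sum_{Y\in\mathcal Y_i}x_{i,Y}=1,\qquad x\ge0,\qquad 0\le y_{e,i}\le x_i(e)&&\text{for all }i,e.
\end{aligned}\tag{1}
$$

Let $\lambda^*$ be its optimum value. We call the edges and the elements of $\mathcal M$ *resources*; there are $n:=|E(G)|+|\mathcal M|$ of them. The *load* of a resource is the left-hand side of its constraint. Vectors are indexed by resources and compared entrywise, and $\mathbb 1$ is the all-one vector.

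Suppose net $i$ uses the tree $Y$, and $\delta\in\{0,1\}^{E(Y)}$ marks the edges where it takes extra space. Its contributions to the loads form the *load vector* $b=b_i(Y,\delta)$, with

$$
b_e=\frac{w(i,e)+\delta_es(e,i)}{u(e)}\quad(e\in E(Y)),\qquad
b_M=\frac{c(M,i)}{U(M)}\sum_{e\in E(Y)}\big(l(e,i)-\delta_ev(e,i)\big),
$$

and $b_e=0$ for $e\notin E(Y)$. Let $B_i$ be the set of load vectors of net $i$. Fix a number $\Lambda>0$, the *width*, such that all entries of all load vectors lie in $[0,\Lambda]$. Every $\Lambda$ allowed in Vygen's theorem has this property. Let $d_i$ be the vector with entry $c(M,i)\mathcal L_i/U(M)$ for each $M\in\mathcal M$ and entry $0$ for each edge. Then $d_i\le b$ for all $b\in B_i$.

Now fix an optimum solution $(x^*,y^*)$ of (1). Draw $Y\in\mathcal Y_i$ with probability $x^*_{i,Y}$, and for each $e\in E(Y)$ set $\delta_e=1$ with probability $y^*_{e,i}/x^*_i(e)$. Let $a_i$ be the expectation of $b_i(Y,\delta)$. An edge $e$ is used with probability $x^*_i(e)$, and used with extra space with probability $y^*_{e,i}$. So $a_i$ is the contribution of net $i$ to the loads of $(x^*,y^*)$, and

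$$
a_i\in\operatorname{conv}(B_i),\qquad a_i\ge d_i,\qquad a_i\ge0,\qquad\sum_{i=1}^ka_i\le\lambda^*\mathbb 1.\tag{2}
$$

This is all we need to know about the optimum.

Several ideas used below are known. The sum of exponential prices as a potential, estimated at the end of each phase, goes back to Garg and Könemann [1998]. Reusing old solutions is an idea of Fleischer [2000] and Albrecht [2001], and the correction by $\mathcal L_i$ is Vygen's. Comparison with a fixed optimum is standard in online routing (Aspnes et al. [1997]) and underlies the oblivious rounding of Young [1995]. Kolmogorov [2026] uses it for cyclic block updates with mixed packing and covering constraints.

The simplest earlier analysis we know is that of Müller, Radke and Vygen [2011] for min-max resource sharing; see Blankenburg [2022] for refinements. The vector notation and the last step of our proof, which reads loads off prices, follow their work. To reach Vygen's theorem by that route, one bounds the growth of the potential by the block optima $\min_{b\in B_i}p\cdot b$, bounds their sum by a weak duality lemma, and proves separately that reused trees stay close to these changing optima. We keep the potential, but replace the block optima, the lemma and the invariant by (2) and one linear estimate, (5) below. The saving over that route is therefore smaller than the saving over the original proof.

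## 3 Fractional Global Routing

For a vector $p>0$ of prices we have

$$
p\cdot b_i(Y,\delta)=\sum_{e\in E(Y)}\left(\big(w(i,e)+\delta_es(e,i)\big)\frac{p_e}{u(e)}+\big(l(e,i)-\delta_ev(e,i)\big)\sum_{M\in\mathcal M}c(M,i)\frac{p_M}{U(M)}\right).
$$

Hence the best $\delta$ can be chosen edge by edge. Let $\psi_{i,e}\ge0$ be the smaller of the two possible values of the summand for $e$, and put

$$
\psi_i(Y,p):=\sum_{e\in E(Y)}\psi_{i,e}=\min_\delta\ p\cdot b_i(Y,\delta).
$$

Finding a cheapest vector in $B_i$ thus means finding a shortest tree in $\mathcal Y_i$ for the lengths $\psi_{i,e}$. Here is Vygen's algorithm in this notation; his variables are $\omega_e=p_e/u(e)$ and $\mu_M=p_M/U(M)$.

---

**FRACTIONAL GLOBAL ROUTING ALGORITHM**

*Input:* An instance, and parameters $\epsilon>0$, $\epsilon_1,\epsilon_2\ge0$, $t\in\mathbb N$.

*Output:* Vectors $x$ and $y$ for (1).

① Set $p:=\mathbb 1$, $x:=0$, $y:=0$, $z:=0$.

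② Perform $t$ *phases*. Each consists of the following *step* for $i:=1$ to $k$.

- (a) **If** this is the first phase or $\psi_i(Y_i,p)>(1+\epsilon_1)z_i$, **then** find $Y_i\in\mathcal Y_i$ with $\psi_i(Y_i,p)\le(1+\epsilon_2)\min_{b\in B_i}p\cdot b$, and set $z_i:=\psi_i(Y_i,p)$.
- (b) Choose $\delta$ such that $b:=b_i(Y_i,\delta)$ satisfies $p\cdot b=\psi_i(Y_i,p)$. Add $1$ to $x_{i,Y_i}$, and add $\delta_e$ to $y_{e,i}$ for $e\in E(Y_i)$.
- (c) Let $p'_r:=p_r\exp(\epsilon b_r)$ for each resource $r$. Add $(1+\epsilon_2)(p'-p)\cdot d_j$ to $z_j$ for each net $j$. Set $p:=p'$.

③ Divide $x$ and $y$ by $t$.

---

**Theorem 1.** *Let $\kappa\ge1$ satisfy $\exp(\xi)\le1+\kappa\xi$ for $0\le\xi\le\epsilon\Lambda$. Put $\epsilon':=\epsilon\kappa(1+\epsilon_1)(1+\epsilon_2)$, and suppose that $\epsilon'\lambda^*<1$. Then the output $(x,y)$ is feasible for (1) with*

$$
\lambda:=\frac1\epsilon\ln\frac1{1-\epsilon'\lambda^*}+\frac{\ln n}{\epsilon t}.\tag{3}
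$$

*If moreover $\epsilon t\lambda^*>\ln n$, then $\lambda\le\rho\lambda^*$, where*

$$
\rho:=\frac{\epsilon'}{\epsilon(1-\epsilon'\lambda^*)\left(1-\frac{\ln n}{\epsilon t\lambda^*}\right)}.\tag{4}
$$

For $\epsilon\Lambda\le1$ we may take $\kappa=1+\frac34\epsilon\Lambda$, and (4) is then exactly the ratio in Theorem 2 of Vygen [2004]. The condition $\epsilon t\lambda^*>\ln n$ only says that this ratio is defined and positive. By convexity, $\kappa=(\exp(\epsilon\Lambda)-1)/(\epsilon\Lambda)$ is admissible for every value of $\epsilon\Lambda$.

**Proof:** Write $|p|:=\sum_rp_r$. Consider a step for net $i$, just after (a). Let $p$ be the current prices, $q$ the prices when $Y_i$ was last computed, and $\bar p$ the prices at the end of the current phase. Prices never decrease, so $q\le p\le\bar p$.

The additions to $z_i$ since $Y_i$ was computed telescope. As $\min_{b\in B_i}q\cdot b\le q\cdot a_i$ and $d_i\le a_i$ by (2), we get

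$$
z_i=\psi_i(Y_i,q)+(1+\epsilon_2)(p-q)\cdot d_i\ \le\ (1+\epsilon_2)\big(q\cdot a_i+(p-q)\cdot a_i\big)\ \le\ (1+\epsilon_2)\,\bar p\cdot a_i.\tag{5}
$$

Whether or not (a) computed a new tree, the vector $b$ chosen in (b) satisfies $p\cdot b\le(1+\epsilon_1)z_i$. So the step increases $|p|$ by

$$
\sum_rp_r\big(\exp(\epsilon b_r)-1\big)\ \le\ \epsilon\kappa\,p\cdot b\ \le\ \epsilon\kappa(1+\epsilon_1)z_i\ \le\ \epsilon'\,\bar p\cdot a_i.\tag{6}
$$

Since $\sum_ia_i\le\lambda^*\mathbb 1$, the whole phase increases $|p|$ by at most $\epsilon'\lambda^*|\bar p|$. That is, it multiplies $|p|$ by at most $1/(1-\epsilon'\lambda^*)$.

The output satisfies the last line of (1) by construction. Its load $\lambda_r$ on a resource $r$ is $\frac1t$ times the sum of $b_r$ over all steps, so the final price of $r$ is $\exp(\epsilon t\lambda_r)$. Initially $|p|=n$. Therefore $\exp(\epsilon t\lambda_r)\le n(1-\epsilon'\lambda^*)^{-t}$, which means $\lambda_r\le\lambda$.

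For (4), let $A:=\frac{\epsilon'}{\epsilon(1-\epsilon'\lambda^*)}\ge1$ and $\theta:=\frac{\ln n}{\epsilon t\lambda^*}<1$. Using $\ln\frac1{1-\xi}\le\frac\xi{1-\xi}$ in (3) gives $\lambda/\lambda^*\le A+\theta\le A(1+\theta)\le A/(1-\theta)=\rho$. $\square$

The approximation scheme follows under the normalization of the original paper, $\frac12\le\lambda^*\le1$ and $\Lambda\le2$. Given $0<\epsilon_0<1$, choose $\epsilon_1,\epsilon_2$ with $\sigma:=(1+\epsilon_1)(1+\epsilon_2)\le1+\frac{\epsilon_0}2$, and let $\epsilon:=\frac{\epsilon_0}{27}$ and $\kappa:=1+\frac32\epsilon$. Then $\epsilon'\lambda^*<1$ and

$$
A\le\frac{\sigma}{1/\kappa-\epsilon\sigma}\le\frac\sigma{1-3\epsilon}\le\Big(1+\frac{\epsilon_0}2\Big)\Big(1+\frac{\epsilon_0}8\Big)\le1+\frac{11}{16}\epsilon_0.
$$

For $t\ge173\,\epsilon_0^{-2}\ln n$ we have $\theta\le\frac5{16}\epsilon_0$, and thus $\lambda\le(A+\theta)\lambda^*\le(1+\epsilon_0)\lambda^*$. The original bound on the number of phases has 1458 in place of 173. Each phase computes at most $k$ Steiner trees.

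## 4 A Worst-Case Instance

This section is not needed for Theorem 1. It shows that the condition on $\kappa$ reflects the actual behaviour of the algorithm.

**Proposition 2.** *Let $\epsilon,\Lambda>0$, $k\in\mathbb N$, and $\epsilon_1=\epsilon_2=0$. There is an instance of width $\Lambda$ with $n=k+1$ and $0<\lambda^*\le\Lambda\big(\exp(-\epsilon\Lambda)+\frac1k\big)$ on which, for every $t$ and with suitably broken ties, the output has load $\Lambda$ on every edge.*

**Proof:** Let $G$ consist of two vertices and parallel edges $e_1,\dots,e_k$ of capacity 1. Each of $k$ nets joins the two vertices and may use any one edge. Put $w(i,e_{i-1}):=\Lambda\exp(-\epsilon\Lambda)$ for $i\ge2$, and let all other wire widths be $\Lambda$. Let $s$, $l$, $v$ and all $\mathcal L_i$ be zero. Let $\mathcal M$ contain only the set of all nets, with bound and weights 1.

Spreading net 1 evenly over the edges and putting each net $i\ge2$ on $e_{i-1}$ proves the upper bound on $\lambda^*$. All wire widths are positive, so $\lambda^*>0$.

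Suppose all edges have the same price $\pi$ at the start of a phase, as they do initially, and each net $j<i$ has taken $e_j$ in this phase. Then $e_1,\dots,e_{i-1}$ have price $\pi\exp(\epsilon\Lambda)$. Every edge now costs net $i$ at least $\pi\Lambda$, and $e_i$ costs exactly this. So net $i$ may take $e_i$. At the end of the phase all edge prices are equal again. By induction, net $i$ may use $e_i$ in every phase. $\square$

Two conclusions follow. First, take $\kappa=(\exp(\epsilon\Lambda)-1)/(\epsilon\Lambda)$. Then

$$
1-\epsilon'\lambda^*\ge\exp(-\epsilon\Lambda)-\frac{\exp(\epsilon\Lambda)-1}k,
$$

so (3) tends to $\Lambda$ as first $t$ and then $k$ tend to infinity. For $\epsilon_1=\epsilon_2=0$, the bound (3) is therefore asymptotically attained at every value of $\epsilon\Lambda$.

Second, take $\epsilon=\frac12$, $\Lambda=10$ and $k=400$, so that $\lambda^*<\frac1{10}$. The published constant $1+\frac34\epsilon\Lambda=\frac{19}4$ gives $\epsilon'\lambda^*<\frac14$, and all printed hypotheses of Vygen's Theorem 2 hold. For large $t$ its ratio is less than 7, so it promises loads below $0.7$. The loads are 10. Some restriction on $\epsilon\Lambda$ is thus necessary for the published statement. The approximation scheme is unaffected, since it has $\epsilon\Lambda\le\frac2{27}$.

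## 5 Discussion

Although the proof has no dual LP, the certificates provided by the algorithm are not lost. By (2), the prices $\bar p$ at the end of any phase give the lower bound $\sum_i\min_{b\in B_i}\bar p\cdot b/|\bar p|$ on $\lambda^*$. Inequalities (5) and (6) hold for arbitrary $a_i\in\operatorname{conv}(B_i)$, in particular for the vectors attaining these minima. Hence (3) remains valid with $\lambda^*$ replaced by the largest of these $t$ lower bounds.

It remains to consider the pseudocode of Vygen [2004] taken literally. It processes the edges of $Y_i$ one at a time and differs from (b) and (c) in two ways.

1. It chooses $\delta_e$ at prices already raised by earlier edges of the same tree. Inequality (11) of that paper requires the choice at the prices with which the step began, as in (b).
2. It evaluates the addition to $z_j$ with the new value of $\mu_M$. The argument for inequality (12) of that paper requires the old value, which gives (c).

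Each difference costs at most a factor $\gamma:=\exp(\epsilon\Lambda)$. For the first, the prices stay between $p$ and $\gamma p$ during a step. The cheaper option for an edge $e$ thus costs at most $\gamma\psi_{i,e}$ when $e$ is processed, and processing $e$ increases $|p|$ by at most $\epsilon\kappa\gamma\psi_{i,e}$. The whole step increases $|p|$ by at most $\epsilon\kappa\gamma\,\psi_i(Y_i,p)\le\epsilon\kappa\gamma(1+\epsilon_1)z_i$.

For the second, an increase of $p_M$ by $\Delta$ adds $(1+\epsilon_2)\Delta\,(d_j)_M$ to $z_j$, multiplied by a number in $[1,\gamma]$. This is at most $\gamma(1+\epsilon_2)\Delta\,(a_j)_M$. So (5) becomes $z_i\le\gamma(1+\epsilon_2)\,\bar p\cdot a_i$.

Theorem 1 therefore holds for the literal pseudocode with $\gamma^2\epsilon'$ in place of $\epsilon'$. As $\gamma^2=1+O(\epsilon)$ for $\Lambda\le2$, this still gives an approximation scheme with $O(\epsilon_0^{-2}\log n)$ phases under the normalization of Section 3. Neither our proof nor the original one establishes the published constant for this reading.
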